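\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spa}{span}

\title{\LARGE\bf Pervasive damping of port-Hamiltonian systems on graphs with sigmoidal energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Schaft and Maschke characterized the convergence of a linear mass-spring-damper system on a connected graph by an invariant subspace condition on its spring Laplacian. We show that this condition, applied to the nonlinear Laplacian, remains necessary and sufficient when the dampers are strictly dissipative and each spring force is \emph{sigmoidal}: an affine function of positive slope plus finitely many increasing hyperbolic tangents. Such laws include the linear ones, and approximate on compact intervals every $C^1$ law of positive slope. No genericity is assumed, and the condition reduces to finitely many tests of linear algebra. It is derived from a criterion for port-Hamiltonian systems with constant structure matrices and sigmoidal energy storage, for which local convergence is shown to imply global convergence. An example shows that both conclusions can fail in the presence of one cubic spring.
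\end{abstract}

\section{Introduction}

In many physical networks energy is stored everywhere but dissipated at only a few places. Such a network comes to rest only if it has no oscillation that escapes the dampers. For \emph{linear} mass-spring-damper systems on graphs this question was settled by van der Schaft and Maschke \cite[Theorem 4.4]{SM}. All trajectories converge if and only if the constant vectors form the largest subspace that is invariant under the mass-weighted spring Laplacian and invisible to the dampers. They called this property \emph{pervasive damping}.

The linear theory has since been extended to damping at the vertices and to unknown parameter values \cite{Koerts,Tuna}. For nonlinear springs, sufficient conditions on the graph or on the potentials are known in the related problem of networks coupled to heat baths \cite{CE,CEHR}. For convex Hamiltonians represented by neural networks, global convergence has been obtained under a positive definite dissipation matrix \cite{Roth}. The survey \cite{MU} mentions a necessary and sufficient condition for asymptotic stability of nonlinear port-Hamiltonian systems as a topic still under investigation.

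The Lyapunov argument of \cite{SM} carries over to nonlinear springs, but the description of the limit set by linear algebra does not. An undamped nonlinear oscillation need not be related to any invariant subspace, and may leave no trace in the linearization. We will see this in a network with six masses and one cubic spring.

In this paper we prove that the theorem of \cite{SM} does extend, as a \emph{necessary and sufficient} condition, to force laws of the form
\begin{equation}\label{law}
s\mapsto ks+a+\sum_j c_j\tanh(\beta_js+\gamma_j),\qquad k,c_j,\beta_j>0,
\end{equation}
where the sum is finite and may be empty. Each spring has its own law, and these laws approximate any $C^1$ characteristic of positive slope over a bounded range. The result holds for every connected graph and for \emph{all} values of the masses and the spring parameters, including symmetric and resonant ones. The dampers may be nonlinear, provided they are locally Lipschitz and strictly dissipative. In particular, for these networks the original linear test, performed at the equilibrium, guarantees \emph{global} convergence.

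The underlying result concerns any port-Hamiltonian system with constant structure matrices and energy storage of this type, so that vertices and edges may be nonlinear at the same time. We show that in the lossless case the \emph{affine hull of every trajectory is invariant}. The idea is that the vector field is rational in suitable coordinates, whereas the energy contains logarithms. By a transcendence argument going back to Ax \cite{Ax}, the energy of a nonlinear oscillation can therefore be lowered without destroying any algebraic relation that it satisfies.

Section \ref{sec:model} introduces the class of systems, Section \ref{sec:lossless} treats their lossless dynamics, and Section \ref{sec:analysis} derives the convergence criteria.

\section{From linear to sigmoidal energy storage}\label{sec:model}

We first recall the linear result and show by an example what can go wrong with nonlinear springs. We then define the class of Hamiltonians studied in this paper.

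\subsection{Mass-spring-damper systems}

Consider a directed graph with $N$ vertices and incidence matrix $\begin{bmatrix}B_s&B_d\end{bmatrix}$. The vertices carry masses moving on a line, the columns of $B_s$ correspond to springs, and those of $B_d$ to dampers. The spring elongations $q$ and the momenta $p$ satisfy
\begin{equation}\label{msd}
\dot q=B_s^TGp,\qquad \dot p=-B_sf(q)-B_dD(B_d^TGp).
\end{equation}
Here $G$ is the positive diagonal matrix of inverse masses, $f(q)$ is the vector of spring forces $f_e(q_e)$, and $D$ gives the damping forces. We write $\one$ for the vector of all ones. The following is assumed throughout.

\begin{assumption}\label{ass}
The graph is connected, that is, $\ker B_s^T\cap\ker B_d^T=\spa\one$. The map $D$ is locally Lipschitz, and $v^TD(v)>0$ for all $v\neq0$.
\end{assumption}

By continuity $D(0)=0$. The trajectory starting at $(q_0,p_0)$ stays in the affine space
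\begin{equation}\label{affine}
\cA=(q_0,p_0)+\im B_s^T\times\ker\one^T .
\end{equation}

\begin{theorem}[{\cite[Theorem 4.4]{SM}}]\label{thm:linear}
Let $f(q)=Kq$ and $D(v)=Rv$, with $K,R$ positive diagonal matrices, and let $L_s=B_sKB_s^T$. Then $\cA$ contains a unique equilibrium. All trajectories in $\cA$ converge to it if and only if $\ker B_d^T$ contains no $GL_s$-invariant subspace larger than $\spa\one$.
\end{theorem}

\subsection{A guiding example}\label{sub:example}

Take vertices $0,\dots,5$ with masses $1,1,3,\frac89,1,1$, and one linear damper between $0$ and $1$. Join $1$ and $2$ by a spring with force $s+4s^3$. Put linear springs with constants $8,1,9$ on the edges $\{2,3\},\{1,4\},\{1,5\}$, respectively.

The linearization at $q=0$, $p=0$ satisfies the condition of Theorem \ref{thm:linear}. Indeed, $GL_s$ is diagonalizable and the graph is connected, so it suffices to exclude an eigenvector $x\in\ker B_d^T$ with eigenvalue $\mu\ne0$. Such a vector has $x_0=x_1=0$ and
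\[
\begin{array}{l}
(9-3\mu)x_2=8x_3,\qquad (9-\mu)x_3=9x_2,\\[1mm]
(\mu-1)x_4=(\mu-9)x_5=0,\qquad x_2+x_4+9x_5=0 .
\end{array}
\]
If $\mu\in\{1,9\}$, the first line gives $x_2=x_3=0$, and then the second gives $x_4=x_5=0$. Otherwise the second line gives $x_4=x_5=x_2=0$, and then the first gives $x_3=0$. Hence the equilibrium is locally exponentially stable in $\cA$.

Nevertheless, the nonlinear system has the periodic motion with positions
\[
\begin{array}{l}
x_0=x_1=0,\qquad x_2=\cos t,\qquad x_3=\frac18(9\cos t+\cos 3t),\\[1mm]
x_4=-4\cos t,\qquad x_5=-\frac19\cos 3t .
\end{array}
\]
This is checked using $x_2+4x_2^3=4\cos t+\cos3t$ and $8(x_3-x_2)=\cos t+\cos 3t$. The motion lies in the same space $\cA$, and the damper never moves.

\subsection{Sigmoidal Hamiltonians}

\begin{definition}\label{def:sig}
A Hamiltonian $H:\mR^n\to\mR$ is \emph{sigmoidal} if, up to an additive constant,
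\begin{equation}\label{ham}
H(z)=\tfrac12z^TQz+a^Tz+\Phi(Az+\gamma),\qquad \Phi(\xi)=\sum_{j=1}^{\ell}r_j\log\cosh\xi_j ,
\end{equation}
with $Q$ symmetric positive definite, $\ell\ge0$ and all $r_j>0$. The matrix $A\in\mR^{\ell\times n}$ and the vectors $a,\gamma$ are arbitrary. A scalar constitutive law is \emph{sigmoidal} if it has the form (\ref{law}).
\end{definition}

A sigmoidal Hamiltonian is real analytic and strongly convex. If each storage element of a network has a sigmoidal law, then the total energy is sigmoidal.

\begin{proposition}
Every $C^1$ function $\phi$ with $\phi'>0$ on a compact interval is a limit in $C^1$ of sigmoidal laws.
\end{proposition}

\begin{proof}
Choose $0<k<\min\phi'$, and extend $\phi'-k$ to a continuous nonnegative function on $\mR$ with compact support. Its convolution with $\frac{\beta}{2}\cosh^{-2}(\beta s)$ converges to it uniformly as $\beta\to\infty$. For fixed $\beta$ the convolution is a uniform limit of Riemann sums with nonnegative coefficients. Adding $k$ and integrating gives laws of the form (\ref{law}).
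\end{proof}

\section{The lossless dynamics}\label{sec:lossless}

This section is devoted to the following property of sigmoidal Hamiltonians. Note that all solutions of $\dot z=J\nabla H(z)$, with $J$ skew-symmetric, are bounded and defined for all $t\in\mR$.

\begin{theorem}\label{thm:hull}
Let $H$ be sigmoidal, let $J$ be a constant skew-symmetric matrix, and let $z(t)$ solve $\dot z=J\nabla H(z)$. Let $W$ be the affine hull of the states $z(t)$, let $W_0$ be the linear subspace parallel to $W$, and let $F$ be the affine hull of the efforts $\nabla H(z(t))$. Then
\begin{equation}\label{hull}
\nabla H(W)\subset F,\qquad JF=W_0 .
\end{equation}
In particular, $W$ is invariant. Moreover, $W$ contains a point where $J\nabla H=0$.
\end{theorem}

The statement is unaffected by the change of coordinates $z\mapsto Q^{1/2}z+Q^{-1/2}a$, which replaces $J$ by $Q^{1/2}JQ^{1/2}$. In this section we therefore take $Q=I$ and $a=0$.

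\subsection{The extended system and the algebraic closure of an orbit}

We regard the argument of $\Phi$ as an additional state variable, and consider on $\mR^n\times\mR^\ell$ the \emph{extended system}
\begin{equation}\label{ext}
\dot z=J\eta(z,\xi),\qquad \dot\xi=AJ\eta(z,\xi),\qquad \eta(z,\xi):=z+A^T\nabla\Phi(\xi).
\end{equation}
It conserves the \emph{offset} and the \emph{energy}
\[
\theta:=\xi-Az,\qquad h:=\tfrac12|z|^2+\Phi(\xi).
\]
The orbits with offset $\gamma$ are those of the original system. All orbits are bounded, and are real analytic functions of $t\in\mR$.

In the coordinates $w_j:=\exp(2\xi_j)$ we have
\begin{equation}\label{logs}
\tanh\xi_j=\frac{w_j-1}{w_j+1},\qquad
\log\cosh\xi_j=\log(1+w_j)-\tfrac12\log w_j-\log2 .
\end{equation}
Thus (\ref{ext}) is a rational system.\footnote{Rational embeddings of this kind are used for recurrent neural networks in \cite{DP}.} Let $\mathcal R$ be the $\mR$-algebra of functions generated by the $z_i$, $w_j$, $1/w_j$ and $1/(1+w_j)$. It contains the components of $\eta$, and is closed under differentiation along (\ref{ext}).

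For an orbit $\cO$, let $P_1,\dots,P_s$ generate the ideal of real polynomials in $(z,w)$ that vanish on $\cO$. Define the closed set
\[
Y=Y(\cO):=\{(z,\xi)\mid P_1=\dots=P_s=0\}.
\]
By clearing denominators we see that \emph{a function in $\mathcal R$ that is constant on $\cO$ is constant on $Y$}. The derivatives $\dot P_i$ vanish on $\cO$, so they are combinations of $P_1,\dots,P_s$ with coefficients in $\mathcal R$. Hence $(P_1,\dots,P_s)$ satisfies a homogeneous linear differential equation along every orbit, and $Y$ is invariant. For each orbit $\cO'\subset Y$ we have $Y(\cO')\subset Y$.

Let $\rho$ be the maximal rank of $(dP_1,\dots,dP_s)$ on the real zero set of the $P_i$. This rank is attained on $\cO$, since a minor that vanishes on $\cO$ vanishes on the whole zero set. Call $o\in\cO$ \emph{regular} if the rank at $o$ is $\rho$. By a theorem of Whitney \cite[Theorem 2.3]{Milnor}, near such a point $Y$ is an analytic manifold of codimension $\rho$. Its tangent space $T_oY$ is the common kernel of the $dP_i$.

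We will use the following result of Ax, in the form given by Rosenlicht \cite[Proposition 4]{Ros}. Let $\mathbb K$ be a field containing $\mR$, let $\psi_0\in\mathbb K$ and $g_i\in\mathbb K\setminus\{0\}$, and let the real numbers $c_i$ be linearly independent over $\mathbb Q$. If
\begin{equation}\label{ax}
d\psi_0+\sum_ic_i\frac{dg_i}{g_i}=0
\end{equation}
in the module of K\"ahler differentials $\Omega_{\mathbb K/\mR}$, then $\psi_0$ and all $g_i$ are algebraic over $\mR$.

\begin{lemma}\label{lem:ax}
Let $\psi=\psi_0+\sum_ic_i\log g_i$ be a conserved quantity of (\ref{ext}), where $\psi_0\in\mathcal R$, each $g_i$ is a product of integer powers of the $w_j$ and $1+w_j$, and the $c_i\in\mR$ are linearly independent over $\mathbb Q$. If $d\psi$ vanishes on $T_oY$ at a regular point $o\in\cO$, then $\psi_0$ and all $g_i$ are constant on $Y$.
\end{lemma}

\begin{proof}
The flow preserves $Y$ and $\psi$. Hence $d\psi$ vanishes on the tangent space of $Y$ at all points of an arc of $\cO$ around $o$. There the matrix with rows $dP_1,\dots,dP_s,d\psi$, written in the coordinates $(z,w)$, has rank $\rho$. Its minors of order $\rho+1$ belong to $\mathcal R$, and by analyticity they vanish on all of $\cO$.

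The restrictions to $\cO$ of the functions in $\mathcal R$ are analytic in $t$, so they form an integral domain. Over its field of fractions $\mathbb K$, the row $d\psi$ is a linear combination of the rows $dP_i$. As $P_i=0$ in $\mathbb K$, this gives (\ref{ax}). A continuous function of $t$ that is algebraic over $\mR$ is constant. Thus $\psi_0$ and the $g_i$ are constant on $\cO$, and hence on $Y$.
\end{proof}

Every real linear combination of the $\log w_j$ and $\log(1+w_j)$ can be written as $\sum_ic_i\log g_i$ as in the lemma: take for the $c_i$ a basis of the additive group generated by its coefficients.

\subsection{Variation of the offset}

Let $\Theta=\Theta(\cO)\subset\mR^\ell$ be the orthogonal complement of the set of all $u\in\mathbb Z^\ell$ for which $u^T\xi$ is constant on $\cO$. This subspace has a rational basis. It is zero if and only if $\xi$ is constant on $\cO$.

\begin{lemma}\label{lem:offset}
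On $Y$, each of $\xi$ and $\theta$ takes its values in a single coset of $\Theta$. At a regular point $o\in\cO$ the map $d\theta:T_oY\to\Theta$ is surjective. In particular, $\theta(Y)$ contains a neighborhood of $\theta(o)$ in $\theta(o)+\Theta$.
\end{lemma}

\begin{proof}
Let $u\in\mathbb Z^\ell$ with $u^T\xi$ constant on $\cO$. The functions $\exp(2u^T\xi)$ and $u^TAz$ belong to $\mathcal R$ and are constant on $\cO$. So they are constant on $Y$, which proves the first claim.

Now suppose that $\lambda\in\Theta$ is orthogonal to $d\theta(T_oY)$. Write $\lambda=\sum_ic_iu_i$, with $u_i\in\mathbb Z^\ell$ and the $c_i$ linearly independent over $\mathbb Q$. Lemma \ref{lem:ax} applies to
\[
\lambda^T\theta=-\lambda^TAz+\sum_i\tfrac12c_i\log g_i,\qquad g_i=\exp(2u_i^T\xi).
\]
Hence each $u_i^T\xi$ is constant on $\cO$. Thus $\lambda\perp\Theta$, and $\lambda=0$.
\end{proof}

\subsection{Variation of the energy}

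Next we want to lower the energy within $Y$ at a fixed offset. The following lemma excludes the only possible obstruction.

\begin{lemma}\label{lem:split}
Let $\lambda\in\mR^\ell$ and $\Psi(\xi):=\Phi(\xi)-\lambda^T\xi$. If $\Psi$ is constant on $Y(\cO)$, then $\xi$ is constant on $\cO$.
\end{lemma}

\begin{proof}
Fix $\lambda$, and suppose that $\cO$ is a counterexample for which $m:=\dim\Theta$ is minimal. Since $\Psi$ is strictly convex, it is not constant on any line segment. Hence $m\ge2$.

\smallskip\noindent
\emph{Step 1: the orbits in $Y$ with constant $\xi$.}
Put $y:=z+A^T\lambda$. Then
\[
\dot y=J\big(y+A^T\nabla\Psi(\xi)\big),\qquad h-\lambda^T\theta=\tfrac12|y|^2+\Psi(\xi)-\tfrac12|A^T\lambda|^2 .
\]
Thus $|y|^2$ is constant on $\cO$, and hence on $Y$. In particular, $z$ is bounded on $Y$.

Let $\Pi$ be the orthogonal projection onto $\mathcal Z:=\sum_{i\ge1}\im J^iA^T$. This subspace is $J$-invariant and contained in $\im J$. As $J$ is skew-symmetric, it commutes with $\Pi$ and is injective on $\mathcal Z$. The vector $y^\perp:=(I-\Pi)y$ satisfies $\dot y^\perp=Jy^\perp$ and $AJy^\perp=0$. So $|y^\perp|^2$ and $Ay^\perp$ are constant on $\cO$, and hence on $Y$. It follows that there are constants $\omega$ and $\theta_*$ such that
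\begin{equation}\label{onY}
|\Pi y|=\omega,\qquad \theta=\xi-A\Pi y+\theta_*\qquad\text{on }Y .
\end{equation}

Consider an orbit in $Y$ with constant $\xi$. On it $\ddot y=J\dot y$ and $A\dot y=0$, so that $AJ^i\dot y=0$ for all $i$. Therefore $0=\Pi\dot y=J\Pi(y+A^T\nabla\Psi(\xi))$, which gives
\[
\Pi y=-\chi(\xi),\qquad \chi(\xi):=\Pi A^T\nabla\Psi(\xi).
\]
By (\ref{onY}), the offset of this orbit is $\xi+A\chi(\xi)+\theta_*$, and $\xi$ belongs to
\[
\Gamma:=\{\xi\mid (z,\xi)\in Y\text{ for some }z,\ |\chi(\xi)|=\omega\}.
\]
The set $\Gamma$ lies in a coset of $\Theta$, and $\Psi$ is constant on it. In the coordinates $w$ it is semialgebraic.\footnote{We use the following standard facts \cite{BCR}. Projections of semialgebraic sets are semialgebraic. A semialgebraic set is a finite union of smooth semialgebraic manifolds. Its dimension equals that of its Zariski closure, and is preserved by semialgebraic maps with finite fibers.}

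\smallskip\noindent
\emph{Step 2: $\dim\Gamma\ge m-1$.}
Regard $U:=\theta(Y)$ as a subset of the coset of $\Theta$ that contains it. It is closed, because $Y$ is closed and $z$ is bounded on $Y$. The function $\Psi$ is globally Lipschitz and $\theta-\xi$ is bounded on $Y$, so $\Psi$ is bounded on $U$. Since $\Psi$ is unbounded on every line, $U$ is not the whole coset.

Any orbit $\cO'\subset Y$ with nonconstant $\xi$ is again a counterexample, and $\Theta(\cO')\subset\Theta$. By minimality $\Theta(\cO')=\Theta$. By Lemma \ref{lem:offset} the offset of $\cO'$ is then an interior point of $U$. Thus $U$ has nonempty interior, and by Step 1 its boundary $\partial U$ lies in the image of $\Gamma$ under a smooth map.

Choose a ball inside $U$ and a translate of it outside $U$. Each segment joining corresponding points of these balls meets $\partial U$. Hence the projection of $\partial U$ along the direction of translation contains an $(m-1)$-dimensional ball. Such a ball cannot be covered by smooth images of finitely many manifolds of lower dimension. So $\dim\Gamma\ge m-1$.

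\smallskip\noindent
\emph{Step 3: an algebraic curve in $\Gamma$.}
Choose a two-dimensional rational subspace $E\subset\Theta$ such that any two coordinate functions that are linearly independent on $\Theta$ remain so on $E$. This is possible, since it only requires a rational basis of $E$ to avoid finitely many proper algebraic subsets of $\Theta\times\Theta$.

Within a coset of $\Theta$, the cosets of $E$ are the fibers of a map given by $m-2$ Laurent monomials in $w$. By Step 2 one of these fibers meets $\Gamma$ in an infinite set. This set contains a smooth arc lying, in the coordinates $w$, on an irreducible complex algebraic curve. Let $X$ be the compact Riemann surface of that curve.

The $w_j$ are meromorphic functions on $X$, positive on the arc and not all constant. Identities between meromorphic functions or differentials that hold on the arc hold on $X$. Using (\ref{logs}), we obtain on $X$
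\begin{align}
&\sum_ju_j\frac{dw_j}{w_j}=0\qquad\text{for all }u\perp E,\label{c1}\\
&\sum_jr_j\frac{dw_j}{1+w_j}-\sum_j\frac{r_j+\lambda_j}{2}\,\frac{dw_j}{w_j}=0,\label{c2}\\
&\chi^T\chi=\omega^2.\label{c3}
\end{align}
Here (\ref{c2}) expresses $d\Psi=0$, and $\chi$ is read as a rational function of $w$.

\smallskip\noindent
\emph{Step 4: a pole of $\chi^T\chi$.}
A nonconstant meromorphic function on $X$ takes every value. Hence there is a point $x_*\in X$ for which $S:=\{j\mid w_j(x_*)=-1\}$ is nonempty. Let $\nu_j$ be the order of $w_j$ at $x_*$. Taking residues in (\ref{c1}) gives $\nu\in E$. If $\nu=0$, the residue of the left-hand side of (\ref{c2}) would be $\sum_{j\in S}r_j\operatorname{ord}_{x_*}(1+w_j)>0$. Thus $\nu\ne0$.

For $j\in S$ we have $\nu_j=0$. So the coordinate functions with index in $S$ are pairwise dependent on the plane $E$, and therefore on $\Theta$. None of them vanishes on $\Theta$, since $w_j$ would then be a positive constant on $X$. Fixing $i\in S$, we find real numbers $\mu_j\neq0$ such that
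\begin{equation}\label{mu}
\vartheta_j=\mu_j\vartheta_i\qquad\text{for all }\vartheta\in\Theta,\ j\in S .
\end{equation}
Near $x_*$ write $w_i=-\exp(2\sigma)$, with $\sigma$ holomorphic, nonconstant and $\sigma(x_*)=0$. By (\ref{c1}) and (\ref{mu}), $w_j=-\exp(2\mu_j\sigma)$ for $j\in S$. For these indices $(w_j-1)/(w_j+1)=\coth(\mu_j\sigma)$, while for $j\notin S$ this quotient is bounded near $x_*$. Consequently
\[
\chi=\sigma^{-1}\,\Pi A^T\kappa+O(1),
\]
where $\kappa_j=r_j/\mu_j$ for $j\in S$ and $\kappa_j=0$ otherwise.

Along $\cO$ we have $\dot\xi\in\Theta$, and $\dot\xi=A\Pi\dot y$ by (\ref{onY}). Hence
\[
(\Pi A^T\kappa)^T\dot y=\kappa^T\dot\xi=\Big(\sum_{j\in S}r_j\Big)\dot\xi_i .
\]
This is not identically zero, because the $i$-th coordinate does not vanish on $\Theta$. So $\Pi A^T\kappa$ is a nonzero \emph{real} vector, and $\chi^T\chi$ has a pole at $x_*$. This contradicts (\ref{c3}).
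\end{proof}

\begin{proposition}\label{prop:descent}
For every $\theta_0\in\theta(Y)$, the set $Y$ contains an orbit with offset $\theta_0$ along which $\xi$ is constant.
\end{proposition}

\begin{proof}
The energy $h$ has compact sublevel sets, so it attains a minimum on $Y\cap\{\theta=\theta_0\}$. Let $\cO'$ be the orbit of a minimizer, let $Y'=Y(\cO')\subset Y$, and let $o$ be a regular point of $\cO'$. Then $o$ minimizes $h$ on $Y'\cap\{\theta=\theta_0\}$.

By Lemma \ref{lem:offset}, the map $\theta:Y'\to\theta_0+\Theta(\cO')$ is a submersion at $o$. Hence there is a Lagrange multiplier $\lambda$ such that the differential of
\[
h-\lambda^T\theta=\big(\tfrac12|z|^2+\lambda^TAz\big)+\big(\Phi(\xi)-\lambda^T\xi\big)
\]
vanishes on $T_oY'$. By (\ref{logs}) and Lemma \ref{lem:ax}, the second bracket is constant on $Y'$. By Lemma \ref{lem:split}, $\xi$ is constant on $\cO'$.
\end{proof}

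\subsection{Invariance of the affine hull}

\begin{proof}[Proof of Theorem \ref{thm:hull}]
Let $\cO$ be the orbit $(z(t),Az(t)+\gamma)$. Affine functions of $z$ and $\eta$ belong to $\mathcal R$, so $z\in W$ and $\eta\in F$ everywhere on $Y$. Furthermore $AW_0\subset\Theta$.

By Lemma \ref{lem:offset} and Proposition \ref{prop:descent}, there is $\varepsilon>0$ with the following property. For each $\delta\in W_0$ with $|\delta|<\varepsilon$, the set $Y$ contains an orbit with offset $\gamma+A\delta$ and constant $\xi$. Let $z_\delta$ be a limit point, as $T\to\infty$, of the averages of $z$ over $[0,T]$ along that orbit. Put $\eta_\delta:=\eta(z_\delta,\xi)$. The effort $\eta$ is affine in $z$, and the averages of $\dot z$ tend to zero. Therefore
\[
z_\delta\in W,\qquad \xi=A(z_\delta+\delta)+\gamma,\qquad \eta_\delta\in F_*:=F\cap\ker J ,
\]
and thus
\begin{equation}\label{key}
\nabla H(z_\delta+\delta)=\delta+\eta_\delta\in W_0+F_* .
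\end{equation}
The case $\delta=0$ gives a point of $W$ where $J\nabla H=0$.

The set $JF$ is the affine hull of the velocities $\dot z(t)$. It contains $0$ because $F_*\neq\emptyset$, so it equals their linear span $W_0$. In particular $W_0\subset\im J=(\ker J)^\perp$, and
\begin{equation}\label{dim}
\dim F=\dim W_0+\dim F_*=\dim(W_0+F_*).
\end{equation}

The gradient of the restriction $H|_W$ is the orthogonal projection of $\nabla H$ onto $W_0$. It is continuous, and injective by strict convexity. By (\ref{key}) it takes the value $\delta$ at $z_\delta+\delta$. So these points form the preimage of an open ball, which is a nonempty open subset of $W$. By analyticity, (\ref{key}) now implies $\nabla H(W)\subset W_0+F_*$. In particular $F\subset W_0+F_*$, and by (\ref{dim}) the two spaces are equal. This proves (\ref{hull}).
\end{proof}

\section{Dynamical analysis}\label{sec:analysis}

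We now add dissipation, and consider the port-Hamiltonian system
\begin{equation}\label{ph}
\dot z=J\nabla H(z)-C^TD\big(C\nabla H(z)\big).
\end{equation}
Here $H$ is sigmoidal, $J=-J^T$ and $C$ are constant matrices, and $D$ is as in Assumption \ref{ass}. We treat this general system first, and then return to (\ref{msd}).

\subsection{Equilibria and Casimirs}

The linear functions that vanish on $\im J+\im C^T$ are Casimirs of (\ref{ph}). Hence the trajectory starting at $z_0$ stays in $\cA:=z_0+\im J+\im C^T$. Moreover
\begin{equation}\label{balance}
\frac{d}{dt}H=-v^TD(v)\le0,\qquad v=C\nabla H(z),
\end{equation}
so all trajectories are bounded for $t\ge0$.

\begin{proposition}\label{prop:eq}
The space $\cA$ contains exactly one equilibrium $z_\infty$. It is the minimizer of $H$ on $\cA$, and is characterized by $J\nabla H(z_\infty)=0$, $C\nabla H(z_\infty)=0$.
\end{proposition}

\begin{proof}
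At an equilibrium (\ref{balance}) gives $C\nabla H=0$, and then (\ref{ph}) gives $J\nabla H=0$. The converse is clear. The two equations say that $\nabla H$ is orthogonal to $\im J+\im C^T$. By strong convexity this holds at exactly one point of $\cA$, the minimizer.
\end{proof}

\subsection{Stability analysis}

\begin{definition}
A linear subspace $\cW\subset\im J$ is \emph{undamped} at $z_\infty$ if
\[
J\nabla H(z)\in\cW,\qquad C\nabla H(z)=0\qquad\text{for all }z\in z_\infty+\cW .
\]
\end{definition}

\begin{theorem}\label{thm:ph}
Consider (\ref{ph}) with a sigmoidal Hamiltonian. The largest invariant subset of $\{z\in\cA\mid C\nabla H(z)=0\}$ is the union of the affine spaces $z_\infty+\cW$, with $\cW$ undamped at $z_\infty$. Furthermore, the following are equivalent:
\begin{enumerate}
\item[(i)] all trajectories in $\cA$ converge to $z_\infty$;
\item[(ii)] all trajectories starting in some neighborhood of $z_\infty$ in $\cA$ converge to $z_\infty$;
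\item[(iii)] the only subspace that is undamped at $z_\infty$ is $\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\cW$ is undamped, the vector field (\ref{ph}) is tangent to $z_\infty+\cW\subset\cA$. So this space is invariant, and $C\nabla H=0$ on it.

Conversely, consider a trajectory in $\cA$ with $C\nabla H(z(t))=0$ for all $t$. It solves the lossless system, and in the notation of Theorem \ref{thm:hull} we have $F\subset\ker C$. By (\ref{hull}), $C\nabla H=0$ and $J\nabla H\in W_0$ on all of $W$. Also $W_0\subset\im J$, so $W\subset\cA$. The point of $W$ where $J\nabla H=0$ is therefore $z_\infty$. Thus the trajectory lies in $z_\infty+W_0$, and $W_0$ is undamped. This proves the first statement.

The implication (iii)$\Rightarrow$(i) now follows from (\ref{balance}) and LaSalle's invariance principle, and (i)$\Rightarrow$(ii) is trivial. Finally, let $\cW\neq\{0\}$ be undamped. A trajectory starting at any point of $z_\infty+\cW$ other than $z_\infty$ has constant energy larger than $H(z_\infty)$. Hence (ii) fails.
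\end{proof}

\begin{corollary}\label{cor:lin}
In the setting of Theorem \ref{thm:ph}, let $Q_\infty$ be the Hessian of $H$ at $z_\infty$. If $\im J\cap\ker CQ_\infty$ contains no nonzero $JQ_\infty$-invariant subspace, then all trajectories in $\cA$ converge to $z_\infty$.
\end{corollary}

\begin{proof}
For an undamped subspace $\cW$, differentiation at $z_\infty$ gives $JQ_\infty\cW\subset\cW$ and $CQ_\infty\cW=0$.
\end{proof}

The mass-spring-damper system (\ref{msd}) with sigmoidal springs has the form (\ref{ph}), with
\[
z=\begin{bmatrix}q\\p\end{bmatrix},\quad
\nabla H=\begin{bmatrix}f(q)\\Gp\end{bmatrix},\quad
J=\begin{bmatrix}0&B_s^T\\-B_s&0\end{bmatrix},\quad
C=\begin{bmatrix}0&B_d^T\end{bmatrix}.
\]
By connectedness $\cA$ is the space (\ref{affine}), and its equilibrium satisfies $B_sf(q_\infty)=0$ and $Gp_\infty\in\spa\one$. Define the \emph{nonlinear spring Laplacian}
\begin{equation}\label{lap}
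\cL_s(x):=B_sf(q_\infty+B_s^Tx),\qquad x\in\mR^N .
\end{equation}
For linear springs $\cL_s(x)=L_sx$. The following theorem thus contains Theorem \ref{thm:linear}.

\begin{theorem}\label{thm:main}
Consider (\ref{msd}) under Assumption \ref{ass}, with every spring law of the form (\ref{law}). All trajectories in $\cA$ converge to $(q_\infty,p_\infty)$ if and only if $\spa\one$ is the only linear subspace $\cV$ satisfying
\begin{equation}\label{crit}
\spa\one\subset\cV\subset\ker B_d^T,\qquad G\cL_s(\cV)\subset\cV .
\end{equation}
In particular, they all converge if the condition of Theorem \ref{thm:linear} holds for the spring constants $f_e'(q_{\infty,e})$.
\end{theorem}

\begin{proof}
Let $\cV\neq\spa\one$ satisfy (\ref{crit}). Then
\[
\cW:=B_s^T\cV\times(G^{-1}\cV\cap\im B_s)
\]
lies in $\im J=\im B_s^T\times\im B_s$. At the point $(q_\infty+B_s^Tx,\,p_\infty+p)$, with $x\in\cV$ and $Gp\in\cV$, we have $J\nabla H=(B_s^TGp,-\cL_s(x))\in\cW$ and $C\nabla H=B_d^TGp=0$. So $\cW$ is undamped. It is nonzero, since $B_s^T\cV\neq0$ by connectedness.

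Conversely, let $\cW\ne\{0\}$ be undamped, and let $\cW_q,\cW_p$ be its projections onto the two factors. Then
\[
B_s^TG\cW_p\subset\cW_q,\qquad B_sf(q_\infty+\cW_q)\subset\cW_p,\qquad B_d^TG\cW_p=0 .
\]
Hence $\cV:=G\cW_p+\spa\one$ satisfies (\ref{crit}). Suppose that $\cV=\spa\one$. Since $\one^T\cW_p=0$ and $\one^TG^{-1}\one>0$, this forces $\cW_p=0$. Then every point of $z_\infty+\cW$ is an equilibrium, contradicting Proposition \ref{prop:eq}.

The equivalence now follows from Theorem \ref{thm:ph}. For the last statement, note that a subspace satisfying (\ref{crit}) is also invariant under the derivative of $G\cL_s$ at $0$.
\end{proof}

\begin{remark}
A constant external force in $\im B_s$ can be absorbed into the constants $a$ of the laws (\ref{law}). Theorem \ref{thm:main} therefore also extends the result on constant disturbances in \cite[Proposition 4.6]{SM}. If the storage at the vertices is nonlinear as well, one uses Theorem \ref{thm:ph} directly. It covers, for instance, the hydraulic networks of \cite[Section 3.4]{SM} with sigmoidal pressure laws and strictly dissipative friction in only some of the pipes.
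\end{remark}

\begin{remark}
In the example of Section \ref{sub:example} the linear condition holds, so only $\spa\one$ satisfies (\ref{crit}). Yet convergence is only local. Hence neither Theorem \ref{thm:ph} nor Theorem \ref{thm:main} extends to all strongly convex analytic Hamiltonians, although the cubic law is a limit of sigmoidal laws on every compact interval.
\end{remark}

\subsection{A finite test}

Condition (\ref{crit}) ranges over infinitely many subspaces. We now reduce it to finitely many tests of the kind appearing in Theorem \ref{thm:linear}.

Let $b_e$ be the column of $B_s$ for spring $e$, let $k_e$ be the coefficient $k$ in its law, and put $L_0:=\sum_ek_eb_eb_e^T$. Number the hyperbolic tangents in all the spring laws by $j=1,\dots,\ell$, and let $e(j)$ be the spring containing term $j$. With $\alpha_j:=\beta_jq_{\infty,e(j)}+\gamma_j$, and using $\cL_s(0)=0$, we have
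\begin{equation}\label{expand}
\cL_s(x)=L_0x+\sum_{j=1}^\ell c_jb_{e(j)}\big[\tanh(\alpha_j+\beta_jb_{e(j)}^Tx)-\tanh\alpha_j\big].
\end{equation}

A \emph{pattern} $\cP$ consists of a possibly empty family of disjoint nonempty blocks $S_i\subset\{1,\dots,\ell\}$, together with signs $\epsilon_j=\pm1$ such that $\epsilon_j\alpha_j$ is constant on each block. Let $\Sigma_\cP$ be the subspace of all $x$ for which $\epsilon_j\beta_jb_{e(j)}^Tx$ is constant on each block, and $b_{e(j)}^Tx=0$ for all $j$ outside the blocks. Let $\cV_\cP$ be the largest $GL_0$-invariant subspace of $\Sigma_\cP\cap\ker B_d^T$; it contains $\one$. We call the pattern \emph{balanced} if
\[
Gg_i\in\cV_\cP\quad\text{for all }i,\qquad\text{where } g_i:=\sum_{j\in S_i}\epsilon_jc_jb_{e(j)} .
\]

\begin{proposition}\label{prop:test}
In the setting of Theorem \ref{thm:main}, all trajectories in $\cA$ converge to $(q_\infty,p_\infty)$ if and only if $\cV_\cP=\spa\one$ for every balanced pattern $\cP$.
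\end{proposition}

\begin{proof}
For $x\in\Sigma_\cP$, let $\zeta_i(x)$ be the common value of $\epsilon_j(\alpha_j+\beta_jb_{e(j)}^Tx)$ for $j\in S_i$. Then (\ref{expand}) becomes
\begin{equation}\label{blocks}
\cL_s(x)=L_0x+\sum_ig_i\big[\tanh\zeta_i(x)-\tanh\zeta_i(0)\big].
\end{equation}
Hence $\cV_\cP$ satisfies (\ref{crit}) whenever $\cP$ is balanced.

Conversely, let $\cV\ne\spa\one$ satisfy (\ref{crit}). Consider those functions $\alpha_j+\beta_jb_{e(j)}^Tx$ that are nonconstant on $\cV$, and put two of them in one block if they agree on $\cV$ up to sign. This defines a pattern $\cP$ with $\cV\subset\Sigma_\cP$. Choose a line through $0$ in $\cV$ on which the $\zeta_i$ are nonconstant and pairwise distinct up to sign. For a row vector $\phi$ annihilating $\cV$, the function $\phi G\cL_s$ vanishes on this line, and so does its meromorphic continuation.

Suppose that some coefficient $\phi Gg_i$ in this identity is nonzero. On the line write each $\zeta_i$, up to sign, as $\alpha+\beta s$ with $\beta>0$. Among the terms with nonzero coefficient choose one with the largest $\beta$. Its pole at $s=(-\alpha+\mathrm{i}\pi/2)/\beta$ is shared by none of the others, a contradiction.

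Thus all $Gg_i$ lie in $\cV$, and then $GL_0\cV\subset\cV$ by (\ref{blocks}). So $\cV\subset\cV_\cP$, and $\cP$ is balanced. Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{remark}
The linear independence of hyperbolic tangents used here is due to Sussmann \cite{Sussmann}; arguments by complex poles appear in \cite{ASM,Fefferman}. Balanced patterns are analogs, for the edges, of the partitions that describe synchrony and anti-synchrony subspaces \cite{NSS,AD}. Those works classify invariant subspaces. Theorem \ref{thm:ph} adds that, for sigmoidal energy storage, every undamped motion lies in an undamped affine subspace.
\end{remark}

The number of patterns can be exponential in $\ell$. If there are few ties among the numbers $|\alpha_j|$, a single test suffices.

\begin{corollary}\label{cor:untied}
In the setting of Theorem \ref{thm:main}, suppose that each nonlinear spring contains a term $j$ with $|\alpha_j|\neq|\alpha_{j'}|$ for all $j'\ne j$. Let $\cV^*$ be the largest subspace of $\ker B_d^T$ that is invariant under $GL_0$ and under $Gb_eb_e^T$ for every nonlinear spring $e$. Then all trajectories in $\cA$ converge to $(q_\infty,p_\infty)$ if and only if $\cV^*=\spa\one$.
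\end{corollary}

\begin{proof}
By (\ref{expand}), $\cV^*$ satisfies (\ref{crit}). Conversely, let $\cV\ne\spa\one$ satisfy (\ref{crit}), and take the pattern constructed in the previous proof. The distinguished term of a nonlinear spring $e$ either lies outside the blocks or forms a block by itself. Accordingly $b_e^T\cV=0$ or $Gb_e\in\cV$. In both cases $\cV$ is invariant under $Gb_eb_e^T$. It is also $GL_0$-invariant, so $\cV\subset\cV^*$.
\end{proof}

As an illustration, take unit masses at vertices $0,1,2,3$ and a damper between $0$ and $1$. Put a spring $e$ with force $s+\tanh s$ on $\{1,2\}$, and a spring with force $2s$ on $\{1,3\}$. The linearization has the undamped mode $(0,0,1,-1)^T$. However, $b_e\notin\ker B_d^T$, so every $x\in\cV^*$ satisfies $x_0=x_1=x_2$. Then $L_0x\in\ker B_d^T$ gives $x_3=x_1$. By Corollary \ref{cor:untied} all trajectories converge. Thus the linear test in Theorem \ref{thm:main} is sufficient but not necessary.

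\section{Conclusions}

We have extended the pervasive damping criterion of \cite{SM} from linear to sigmoidal springs, as a necessary and sufficient condition valid for all parameter values. The extension rests on the invariance of the affine hull of each lossless trajectory. For port-Hamiltonian systems with constant structure matrices and a sigmoidal Hamiltonian, this property determines the LaSalle set and makes local and global convergence equivalent.

The cubic example shows that some restriction on the constitutive relations is unavoidable. Our proof uses the positive definite quadratic part of the Hamiltonian, and so does not cover networks whose springs all have bounded force laws. It also gives no rate of convergence. It remains to be seen which other energies with logarithmic singularities, such as those of finitely extensible springs, admit the same criterion.

\begin{thebibliography}{99}

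\bibitem{AD}
M.~Aguiar, A.~Dias. Synchrony and anti-synchrony in weighted networks. arXiv:2006.14269, 2020.

\bibitem{ASM}
F.~Albertini, E.D.~Sontag, V.~Maillot. Uniqueness of weights for neural networks. In \emph{Artificial Neural Networks for Speech and Vision}, Chapman and Hall, 1993.

\bibitem{Ax}
J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{BCR}
J.~Bochnak, M.~Coste, M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CE}
N.~Cuneo, J.-P.~Eckmann. Controlling general polynomial networks. \emph{Comm. Math. Phys.}, 328, 2014. arXiv:1301.1235.

\bibitem{CEHR}
N.~Cuneo, J.-P.~Eckmann, M.~Hairer, L.~Rey-Bellet. Non-equilibrium steady states for networks of oscillators. \emph{Electron. J. Probab.}, 23, 2018. arXiv:1712.09413.

\bibitem{DP}
T.~Defourneau, M.~Petreczky. Realization theory of recurrent neural networks and rational systems. arXiv:1903.05609, 2019.

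\bibitem{Fefferman}
C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana}, 10:507--555, 1994.

\bibitem{Koerts}
F.~Koerts, M.~B\"urger, A.J.~van der Schaft, C.~De Persis. Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems. \emph{SIAM J. Control Optim.}, 55, 2017. arXiv:1709.02629.

\bibitem{MU}
V.~Mehrmann, B.~Unger. Control of port-Hamiltonian differential-algebraic systems and applications. \emph{Acta Numerica}, 32, 2023. arXiv:2201.06590.

\bibitem{Milnor}
J.~Milnor. \emph{Singular Points of Complex Hypersurfaces}. Princeton University Press, 1968.

\bibitem{NSS}
J.M.~Neuberger, N.~Sieben, J.W.~Swift. Synchrony and anti-synchrony for difference-coupled vector fields on graph network systems. arXiv:1805.04144, 2018.

\bibitem{Ros}
M.~Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.}, 65(2):485--492, 1976.

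\bibitem{Roth}
F.J.~Roth, D.K.~Klein, M.~Kannapinn, J.~Peters, O.~Weeger. Stable port-Hamiltonian neural networks. arXiv:2502.02480, 2025.

\bibitem{SM}
A.J.~van der Schaft, B.M.~Maschke. Port-Hamiltonian systems on graphs. \emph{SIAM J. Control Optim.}, 51(2):906--937, 2013. Numbering as in arXiv:1107.2006, version of August 2012.

\bibitem{Sussmann}
H.J.~Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. \emph{Neural Networks}, 5:589--593, 1992.

\bibitem{Tuna}
S.E.~Tuna. Structural analysis of synchronization in networks of linear oscillators. arXiv:1912.12078, 2019.

\end{thebibliography}
\end{document}
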